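# Uncrossing Valued Constraints: Chains, Majority Operations and Tournament Triple Multimorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A submodular function can be *uncrossed*: any probability distribution on its arguments can be replaced by a distribution on a chain, with no increase in expected cost. In this paper we show that, unless P = NP, every tractable valued constraint language over a finite domain, with rational or infinite costs, has a property of this kind. In each feasible instance the domains can be reduced and ordered, separately for each variable, so that every distribution on feasible assignments can be uncrossed without raising the expected cost of any constraint. On the reduced domains, the feasible assignments and the optimal assignments are both closed under majority operations. Conversely, a language containing the constants is tractable if it has this uncrossing property and its feasibility problem is tractable.

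We apply these results to languages containing all crisp unary constraints. Such a language is either NP-hard, or has a multimorphism consisting of three conservative weak near-unanimity operations, in which case it is tractable. This answers a question of Cohen, Cooper and Jeavons.

**Keywords:** discrete optimization, valued constraint satisfaction, tractability, submodularity, uncrossing, majority operation, multimorphism.

## 1 Introduction

The **valued constraint satisfaction problem** (VCSP) asks for the minimum of a sum of cost functions over a finite domain. Infinite costs are allowed, so the problem combines feasibility with optimization.

Cohen, Cooper and Jeavons [6] showed that submodular functions and Horn clauses belong to one tractable family, defined by **tournament pair multimorphisms**. Their proof discards dominated values and then orders the remaining values of each variable, after which the instance is submodular. They also observed that, for symmetric tournament pairs and some related classes, the optimal assignments are closed under a majority operation. They asked whether ternary multimorphisms account for all tractable languages that contain the crisp unary constraints.

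The complexity of every finite-domain language has since been determined, by Kozik and Ochremiak [16], Kolmogorov, Krokhin and Rolínek [13], Bulatov [4] and Zhuk [22]. A finite language is tractable if it has a cyclic fractional polymorphism, and is NP-hard otherwise. This criterion does not say how the tractable problems are related to submodularity.

That relationship has been described in special cases. These include two-element domains [7], finite-valued languages on three elements [11], minimum 0-extension problems [10], and languages containing all unary cost functions [15]. For arbitrary finite-valued languages, Thapper and Živný [20] showed that binary commutative fractional polymorphisms suffice. A majority operation is known to be necessary when all unary cost functions are present [19, 15, 16].

Here we show that reducing and ordering the domains describes *every* language on the tractable side of the dichotomy.

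- In each feasible instance the domains can be reduced and ordered so that any distribution on feasible assignments is dominated, constraint by constraint, by a distribution on a chain (Theorem 6.2). This extends the property underlying the Lovász extension [17]. In particular, there are commutative operations $f_1\le\dots\le f_N$, acting coordinatewise, and probabilities $\lambda_j$, such that
$$\sum_j\lambda_j\,\phi(f_j(x,y))\le\tfrac12\big(\phi(x)+\phi(y)\big)$$
for every constraint $\phi$ and all feasible $x,y$.
- On the reduced domains, the feasible and the optimal assignments are closed under majority operations. For a finite-valued core that is not NP-hard, a single majority operation preserves the whole set of optimal assignments of every instance (Corollary 6.4).
- If P ≠ NP, a finite language containing the constants is tractable exactly when its feasibility problem is tractable and its instances can be uncrossed (Theorem 6.6).

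We then answer the question of [6]. A language containing all crisp unary constraints is either NP-hard or has a **tournament triple** multimorphism, and every tournament triple defines a tractable class (Theorem 7.7). This places the crisp languages of Bulatov [3], the languages of Kolmogorov and Živný [15], and the tournament pairs in a single family.

These are structural results. They use the dichotomy theorem and the linear programming theorem of [13], and do not give new proofs of either.

The paper is arranged in the following way. Section 2 states the known results we need. Section 3 reduces the domains, Section 4 constructs the majority operations, and Section 5 constructs the orderings. Section 6 proves the uncrossing theorem and its converse, and Section 7 deals with tournament triples. Sections 8 and 9 contain examples and open questions.

## 2 Valued constraints and fractional polymorphisms

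Let $D$ be a finite set. A **cost function** is a map $\phi:D^r\to\mathbb Q\cup\{\infty\}$, and $\mathrm{Feas}(\phi)$ is the set on which it is finite. It is **crisp** if its values lie in $\{0,\infty\}$. A **language** $\Gamma$ is a set of cost functions. It **contains the constants** if, for each $a\in D$, it contains the crisp unary function permitting only $a$.

An **instance** is a sum of **constraints**, each of which applies a member of $\Gamma$ to a tuple of variables. An assignment is **feasible** if its cost is finite, and the **feasibility problem** asks whether there is such an assignment. A language is **tractable** if the instances over each finite subset can be minimized in polynomial time. It is **NP-hard** if minimization is NP-hard for some finite subset.

**Definition 2.1** *A probability distribution $\omega$ on $q$-ary operations on $D$ is a **fractional polymorphism** of $\phi$ if, for all $x^1,\dots,x^q\in\mathrm{Feas}(\phi)$,*
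$$\mathbb E_{f\sim\omega}\,\phi(f(x^1,\dots,x^q))\le\frac1q\sum_k\phi(x^k),\tag{1}$$
*where $f$ is applied coordinatewise. A list of $q$ operations of arity $q$ is a **multimorphism** if the uniform distribution on the list is a fractional polymorphism.*

These terms apply to a language when they apply to all its members.

An operation of arity at least 2 is **cyclic** if it is unchanged by a cyclic shift of its arguments, and $\omega$ is cyclic if every operation in its support is. An operation is **conservative** if it always returns one of its arguments. An idempotent ternary operation is a **weak near-unanimity** operation if $f(y,x,x)=f(x,y,x)=f(x,x,y)$, and a **majority** operation if this common value is $x$.

We write $\mathrm{Imp}(\omega)$ for the set of all functions into $\mathbb R\cup\{\infty\}$ that satisfy (1). It is closed under sums, positive scaling, and minimization over some of the arguments.

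A relation is **invariant** if the operations in the support of $\omega$ preserve it. The sets of feasible and of optimal tuples of any member of $\mathrm{Imp}(\omega)$ are invariant. A **term operation** is a composition of projections and operations in the support. The $m$-ary term operations, viewed as tuples indexed by $D^m$, form an invariant relation $F_m$ containing the projections $p_1,\dots,p_m$.

**Theorem 2.2 ([16, 13, 4, 22]; see also [12])** *A finite language is tractable if it has a cyclic fractional polymorphism, and is NP-hard otherwise.*

Since (1) is a linear system, such a fractional polymorphism can be chosen with rational probabilities.

**Theorem 2.3 ([16, 21, 5, 2])** *Let $\Gamma$ be a finite language containing the constants.*

1. *If a fractional polymorphism of $\Gamma$ has a weak near-unanimity operation in its support, then $\Gamma$ has a cyclic fractional polymorphism.*
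2. *If $\Gamma$ has no cyclic fractional polymorphism, then there are disjoint non-empty sets $A_0,A_1\subseteq D$ with the following property. Let $T\subseteq\{0,1\}^r$ be non-empty, with no two coordinates always equal. Then there is a feasible instance, called a **gadget** for $T$, whose optimal assignments restrict on some $r$ variables to exactly $\bigcup_{t\in T}A_{t_1}\times\dots\times A_{t_r}$.*

The next result is Theorem 22 in the arXiv version of [13].

**Theorem 2.4 ([13])** *Consider an instance over a language with a cyclic fractional polymorphism. Give each variable $v$ a distribution $\mu_v$ on the values it takes in feasible assignments. Suppose that each constraint has a distribution on its finite-cost tuples whose marginals are the corresponding $\mu_v$. Then some assignment costs no more than the sum of the expected costs of the constraints.*

**Lemma 2.5 ([1])** *Suppose that a relation is preserved by majority operations, which may differ between coordinates. A partial tuple extends to a member of the relation if each of its restrictions to at most two coordinates does.*

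## 3 Eliminating dominated values

In Sections 3 to 5 we fix a cyclic $\omega$ with rational probabilities, and a non-empty invariant relation $F\subseteq D^n$. The case to keep in mind is the set of feasible assignments of an instance. We write $\Pi_i$ for projection onto coordinate $i$.

Let $C=C(F)$ be the set of functions $F\to\mathbb R$ satisfying (1). It is a convex cone containing the constant functions, and it is generated by finitely many rational functions $\psi_1,\dots,\psi_s$. When $F$ is the feasible set of an instance over $\mathrm{Imp}(\omega)$, the cost of each constraint belongs to $C$.

A **lottery** is a probability distribution $\mu$ on $F$, and $\phi(\mu)$ denotes the expected value of $\phi$. We say that $\nu$ **dominates** $\mu$ if $\phi(\nu)\le\phi(\mu)$ for all $\phi\in C$.

**Definition 3.1** *A **pattern** is a finite set $K$ with equivalence relations $\sim_1,\dots,\sim_n$. A **configuration** for it is a family $(z^k)_{k\in K}$ of members of $F$ such that $z^k_i=z^l_i$ whenever $k\sim_i l$.*

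An **operation on $F$** is a map $f:F^m\to F$ such that $f(x^1,\dots,x^m)_i$ depends only on $x^1_i,\dots,x^m_i$. It may act differently in different coordinates. These operations are the configurations for $K=F^m$, with $\sim_i$ denoting agreement in coordinate $i$.

Every constant family is a configuration. This observation also underlies the lifted languages of [13].

**Lemma 3.2** *Given a pattern, an index $l\in K$ and functions $\phi_k\in C$, the following function belongs to $C$:*
$$u(y)=\min\Big\{\sum_k\phi_k(z^k)\ :\ z\text{ is a configuration with }z^l=y\Big\}.$$

**Proof:** The configurations form an invariant relation, so $u\in\mathrm{Imp}(\omega)$. The constant configurations show that $u$ is finite on $F$. ∎

In particular, if $\phi\in C$, then $C$ contains the function $\phi^i(x)=\min\{\phi(y):y_i=x_i\}$.

**Lemma 3.3** *Let $Z$ be a set of configurations and let $(\mu^k)_{k\in K}$ be lotteries. Suppose that for every choice of $\phi_k\in C$ some $z\in Z$ satisfies $\sum_k\phi_k(z^k)\le\sum_k\phi_k(\mu^k)$. Then there is a random $z\in Z$ such that the law of each $z^k$ dominates $\mu^k$.*

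**Proof:** Apply the minimax theorem to the matrix with rows $z\in Z$, columns $(k,j)$ and entries $\psi_j(z^k)-\psi_j(\mu^k)$. ∎

The next argument adapts the construction of symmetric operations in [14].

**Lemma 3.4** *Given finitely many lotteries $\mu^k$, let $k\sim_i l$ mean that $\mu^k$ and $\mu^l$ have the same $i$th marginal. There is a random configuration $z$ for this pattern such that the law of each $z^k$ dominates $\mu^k$.*

**Proof:** Choose rational $\phi_k\in C$, and give them the value $\infty$ outside $F$. Form an instance with a variable for each coordinate $i$ and each class of $\sim_i$. Its $k$th constraint applies $\phi_k$ to the $n$ classes containing $k$.

The feasible assignments are the configurations, so each variable for coordinate $i$ takes every value in $\Pi_iF$. Theorem 2.4 gives a configuration of cost at most $\sum_k\phi_k(\mu^k)$. By continuity the same holds for real $\phi_k$, and Lemma 3.3 applies. ∎

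A random unary operation $\rho$ on $F$ is **improving** if $\mathbb E\,\phi(\rho(x))\le\phi(x)$ for all $x\in F$ and $\phi\in C$. We now use a version of the core construction of [20].

**Proposition 3.5** *There are sets $V_i\subseteq\Pi_iF$ such that $R=F\cap\prod_iV_i$ has the following properties.*

1. *$\Pi_iR=V_i$, and some improving $\rho^*$ always maps $F$ into $R$ and fixes $R$ pointwise.*
2. *Each $x\in R$ is the unique minimizer in $R$ of some $u_x\in C$.*

**Proof:** Mixtures, independent compositions and limits of improving operations are improving. Let $M$ be the monoid of operations that occur with positive probability in some improving operation. Choose $e\in M$ with smallest image. By passing to a power, we may assume that $e\circ e=e$.

Put $R=e(F)$ and $V_i=\Pi_iR$. Then $R=F\cap\prod_iV_i$, and every member of $M$ is injective on $R$. Hence the members of $M$ with image in $R$ restrict to a group $G$ of permutations of $R$.

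Take an improving operation with support $M$, and apply independent copies $\rho_1,\rho_2,\dots$ in turn. Stop after the first $t\ge2$ with $\rho_t=e$. The successive costs form a bounded supermartingale, so the composite is improving. Its image lies in $R$, and it induces each element of $G$ with positive probability. Composing many independent copies and taking a limit point gives an improving $\rho^*$, with image in $R$, that is uniformly distributed on $G$ when restricted to $R$.

For $x\in F$ let $\mu^x$ be the law of $\rho^*(x)$. Its $i$th marginal depends only on $x_i$, and $\mu^x=\mu^{\gamma x}$ for $x\in R$ and $\gamma\in G$. Lemma 3.4 therefore gives an improving operation that identifies $x$ with $\gamma x$. Injectivity on $R$ forces $G$ to be trivial, which proves (1).

Suppose that (2) fails at $x$. Let $Z$ be the set of unary operations $r$ with $r(x)\in R\setminus\{x\}$. Given $\phi_y\in C$ for $y\in F$, the function
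$$u(w)=\min\Big\{\sum_y\phi_y(r(y)):r(x)=w\Big\},$$
where $r$ ranges over all unary operations, lies in $C$. So some $w\in R\setminus\{x\}$ has $u(w)\le u(x)\le\sum_y\phi_y(y)$. By Lemma 3.3, $M$ contains some $r\in Z$. Then $e\circ r$ induces a non-trivial element of $G$, a contradiction. ∎

In the next two sections we restrict the members of $C$ to $R$, and take all configurations and operations over $R$. Lemmas 3.2 and 3.4 remain true, because $\rho^*$ can be applied to all members of a configuration.

## 4 The set of all optimal assignments

**Definition 4.1** *A **face** is the set of minimizers in $R$ of some member of $C$. An **edge** is a face with two elements.*

Singletons are faces, and so are non-empty intersections of faces. The minimizers of $\phi\in C$ within a face also form a face, since we may add to $\phi$ a large multiple of a function defining that face.

If $\phi$ defines the face $S$, then $\phi^i$ defines the face $\{x:x_i\in\Pi_iS\}$. In particular, each value in $V_i$ is the unique minimizing value of a member of $C$ that depends only on coordinate $i$.

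An operation is **face-preserving** if every face is closed under it. Such operations are idempotent, and are closed under composition. Applying Lemma 3.4 to the lotteries $\frac12(x+y)$ gives a random commutative operation $\sqcup$ with
$$\mathbb E\,\phi(x\sqcup y)\le\tfrac12\big(\phi(x)+\phi(y)\big)\qquad(\phi\in C).\tag{2}$$
Each of its outcomes is face-preserving.

**Lemma 4.2** *Let $\phi\in C$ and $\phi(y)<\phi(x)$. There are face-preserving binary operations $g$ and $h$, with $h$ commutative, such that:*

1. *$\phi(g(x,y))<\phi(x)$;*
2. *for all $v,w\in R$, the set $\{v,g(v,w)\}$ is a face, and $h(v,g(v,w))=v$.*

**Proof:** Let $Z$ be the set of binary operations on $R$. Consider the cone of functions
$$\Phi(f)=\sum_{v,w}\phi_{vw}(f(v,w)),\qquad\phi_{vw}\in C.$$
Represent $f$ by the vector with entries $\psi_j(f(v,w))$, and let $Q$ be the convex hull of these vectors plus the non-negative orthant. The functions $\Phi$ correspond to non-negative linear forms. By Proposition 3.5(2), the members of $Z$ are distinct vertices of $Q$.

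Choosing $\phi_{vw}$ to define the smallest face containing $v$ and $w$ shows that the face-preserving operations are the vertices of a face $Q'$ of $Q$. Both projections lie in $Q'$, and the function $f\mapsto\phi(f(x,y))$ is smaller at $p_2$ than at $p_1$. It therefore decreases along some edge of the polyhedron $Q'$ leaving $p_1$. A non-negative form cannot decrease along an unbounded edge of $Q$, so this edge ends at a vertex $g$. This proves (1).

The set $\{p_1,g\}$ is the set of minimizers in $Z$ of some $\Phi$. By Lemma 3.2, each $\{v,g(v,w)\}$ is a face.

By (2), the random operation $(v,w)\mapsto v\sqcup g(v,w)$ has expected value at most $\frac12(\Phi(p_1)+\Phi(g))$ under every $\Phi$. It is therefore always $p_1$ or $g$. Taking $\Phi$ minimized only at $p_1$ shows that it is sometimes $p_1$. Let $h$ be a corresponding outcome of $\sqcup$. ∎

**Proposition 4.3** *There is a face-preserving majority operation on $R$.*

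**Proof:** We maintain a face-preserving operation $m$ with $m(x,x,y)=m(x,y,x)=x$ for all $x,y$, starting from the first projection.

Suppose that $c=m(b,a,a)\ne a$ for some $a,b\in R$. Lemma 4.2 gives $g$ and $h$ with $u_a(g(c,a))<u_a(c)$. Put
$$m'(x,y,z)=h\big(g(m(x,y,z),y),\ g(m(x,y,z),z)\big).$$
Then $m'(x,x,y)=m'(x,y,x)=h(x,g(x,y))=x$, and $m'(y,x,x)=g(m(y,x,x),x)$.

Thus every equation $m(y,x,x)=x$ that already holds is retained, while $u_a(m(b,a,a))$ decreases. After finitely many steps $m(b,a,a)=a$. We treat all pairs $a,b$ in turn. ∎

## 5 Ordering the domains

In [6] the orderings come from the modular decomposition of a tournament. No tournament is available here, so we work with faces. The linking relation used below is analogous to Gallai's forcing relation for comparability graphs [9].

**Definition 5.1** *A face $S$ is **flat** if, for each $\phi\in C$, the function $-\phi$ agrees on $S$ with a member of $C$.*

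Edges are flat, as are faces contained in a flat face. A face defined by a strictly positive combination $\phi$ of $\psi_1,\dots,\psi_s$ is also flat, because $\phi-\varepsilon\psi_j\in C$ for small $\varepsilon>0$. Our aim is to order the sets $V_i$ so that every flat face has a greatest element.

Call $\phi\in C$ **generic** if it is injective on $R$. Since $C$ separates points, the generic functions are dense in $C$. For generic $\phi$, let $r_{i,\phi}(x)$ be the minimizer of $\phi$ among the tuples $y\in R$ with $y_i=x_i$.

**Lemma 5.2** *Let $S$ be a flat face and let $i$ be a coordinate.*

1. *For every generic $\phi$, the set $r_{i,\phi}(S)$ is a flat face.*
2. *For every $x\in S$ there is a generic $\phi$ with $r_{i,\phi}(S)\subseteq S$ and $r_{i,\phi}(x)=x$. If coordinate $i$ is injective on $S$, this map fixes $S$ pointwise.*

**Proof:** Let $w\in C$ depend only on coordinate $i$. Choose $\psi\in C$ equal to $-w$ on $S$. By adding a function that vanishes on $S$, we may make $\psi$ arbitrarily large elsewhere. Then $w'=\psi^i$ belongs to $C$, depends only on coordinate $i$, and equals $-w$ on the face $\{x:x_i\in\Pi_iS\}$.

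The minimizers of $\phi+(\phi^i)'$ on that face form the set $r_{i,\phi}(S)$, which is therefore a face. For $\chi\in C$ and small $\varepsilon>0$, we have $-\varepsilon\chi=\phi^i+((\phi+\varepsilon\chi)^i)'$ on this set, so it is flat.

For (2), add to $u_x$ a large multiple of a function defining $S$, and perturb the result slightly to make it generic. ∎

**Lemma 5.3** *Fix a non-empty $A\subseteq R$ and coordinates $i,j$, and put $N(\phi)=|\Pi_j\,r_{i,\phi}(A)|$. Suppose that $N(\phi)\neq2$ for all generic $\phi$. If $N(\phi)=1$ for one generic $\phi$, then this holds for every generic $\phi$.*

**Proof:** In the linear span of $C$, consider the hyperplanes $\phi(x)=\phi(y)$ for $x\ne y$. After a small perturbation, any two generic functions are joined by a segment in $C$ that crosses one hyperplane at a time. It suffices to compare the maps $r^-$ and $r^+$ on the two sides of one crossing, with equation $\ell(\phi)=0$.

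At the crossing, $r^-(x)$ and $r^+(x)$ have equal cost. Hence there are numbers $\lambda_x$ such that
$$\phi(r^+(x))-\phi(r^-(x))=\lambda_x\ell(\phi)\qquad(\phi\in C).$$

Suppose that $\Pi_jr^-(A)=\{c\}$, and that $b=r^+(x)_j$, $b'=r^+(y)_j$ and $c$ are distinct for some $x,y\in A$. Every $w\in C$ depending only on coordinate $j$ satisfies
$$w(b)=w(c)+\lambda_x\ell(w),\qquad w(b')=w(c)+\lambda_y\ell(w).$$
One of $0,\lambda_x,\lambda_y$ lies weakly between the other two. The corresponding value is then never the unique minimizing value of such a $w$, a contradiction.

So $\Pi_jr^+(A)$ has at most two elements, and hence only one. ∎

**Definition 5.4** *Two flat faces with at least two elements are **linked** through $i$ if coordinate $i$ is injective on both and takes the same set of values on both. The connected components of this relation are called **classes**. A class is **prime** if, on each of its members, each coordinate is injective or constant.*

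Every class of edges is prime. By Lemma 5.2, the bijection between two faces linked through $i$, which matches equal $i$th coordinates, is induced by some $r_{i,\phi}$.

The **support** of a face is the set of coordinates that are not constant on it. For a set $J$ of coordinates, two tuples are **$J$-connected** if they are joined by a sequence in $R$ in which any two consecutive members agree in some coordinate of $J$.

**Lemma 5.5** *Let $\mathcal E$ be a set of edges, closed under linking, all with support $J$. Then the two ends of an edge in $\mathcal E$ are not $J$-connected.*

**Proof:** Otherwise choose $\{x,y\}\in\mathcal E$ and a connecting sequence $x=w^0,w^1,\dots,w^m=y$ with $m$ as small as possible. Let $x$ and $w^1$ agree at $j\in J$, so that $w^1_j\ne y_j$.

Apply Lemma 4.2 to $w^1$, $y$ and a function of coordinate $j$ minimized only at $y_j$. This gives an edge $\{w^1,y'\}$ with $y'=g(w^1,y)$ and $y'_j\neq x_j$. The set $\{v:v_j\in\{x_j,y_j\}\}$ is a face, so $y'_j=y_j$.

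The new edge is linked to $\{x,y\}$, and so belongs to $\mathcal E$. Its ends are connected by the shorter sequence $g(w^1,w^1),\dots,g(w^1,w^m)$, a contradiction. ∎

An **arrow** is a triple $(S,x,y)$, where $S$ belongs to a prime class and $x,y$ are distinct members of $S$. Its tail is $x$ and its head is $y$. Two arrows are linked if a linking bijection carries one to the other. This divides the arrows into classes, each of which forms a directed graph on $R$.

**Lemma 5.6** *No class of arrows contains a directed cycle.*

**Proof:** Let $\mathcal A$ be a class of arrows. We distinguish two cases by the size of the underlying faces.

*Case 1: the faces have at least three elements.* Let $S$ be one of them, and let $i$ lie in its support. Every $r_{i,\phi}(S)$ belongs to the same prime class, so no coordinate takes exactly two values on it. By Lemma 5.3 its support is independent of $\phi$. Hence all faces in the class have the same support $J$.

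The edges contained in these faces have support $J$, and they are closed under linking by Lemma 5.2. Suppose that distinct $x,y\in S$ were $J$-connected by a sequence $(w^l)$. Lemma 4.2, applied with $u_y$, gives an edge $\{x,g(x,y)\}\subseteq S$. Its ends are connected by $(g(x,w^l))$, contrary to Lemma 5.5.

Thus the head and tail of an arrow in $\mathcal A$ are not $J$-connected. But all tails in $\mathcal A$ are $J$-connected to each other, so no head is also a tail.

*Case 2: the faces are edges.* Fix a commutative face-preserving operation $\sqcup$. On each arrow it selects the head or the tail. Since it acts coordinatewise, it makes the same choice throughout $\mathcal A$. It follows that no coordinate takes exactly two values $b,c$ along a closed directed walk in $\mathcal A$. Such a walk would contain steps from $b$ to $c$ and from $c$ to $b$, and $\sqcup$ would have to select both values.

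Suppose that $W$ is a shortest directed cycle. The map $r_{i,\phi}$ sends the steps that change coordinate $i$ to arrows in $\mathcal A$, and collapses the other steps. By minimality, each coordinate changes at every step of $W$ or at none. So all steps of a shortest cycle have the same support. For $W$, call this support $J$.

For $i\in J$, each $r_{i,\phi}(W)$ is again a shortest cycle. By Lemma 5.3 its support is independent of $\phi$. This support is $J$, because we can choose $\phi$ so that one step of $W$ is fixed. Every arrow linked through $i$ to a step of $W$ lies on one of these cycles. By induction, all arrows in $\mathcal A$ have support $J$.

All their tails are therefore $J$-connected. Since the head of a step of $W$ is also a tail, this contradicts Lemma 5.5. ∎

**Lemma 5.7** *The sets $V_i$ can be totally ordered so that every face in a prime class is a chain in the coordinatewise order.*

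**Proof:** There are finitely many distinct maps $r=r_{i,\phi}$. For any $h:R\to\mathbb R$, put $Th=\sum_rh\circ r$. For an arrow $\sigma=(S,x,y)$, put $\partial h(\sigma)=h(y)-h(x)$.

Each $r$ either collapses the face of an arrow to a point or sends the arrow to a linked arrow. Hence $\partial(Th)=A\,\partial h$, where $A_{\sigma\tau}$ counts the maps sending $\sigma$ to $\tau$. The matrix $A$ is block diagonal, with one block for each class of arrows. Each block is non-negative and irreducible, and has a positive diagonal.

Let $v$ and $z$ be positive right and left Perron vectors of a block. By Lemma 5.6, some point is a head but not a tail in that class. Its indicator function shows that the linear form $h\mapsto z^{\mathsf T}\partial h$ is not identically zero. Choose $h$ so that none of these forms vanishes.

By the Perron–Frobenius theorem, on each block a positive rescaling of $A^N\partial h$ converges to $(z^{\mathsf T}\partial h)v$. So for large $N$, with $h^*=T^Nh$, the function $\partial h^*$ is non-zero and has constant sign on each class.

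Fix a generic $\phi$. The number $h^*(r_{i,\phi}(x))$ depends only on $x_i$. Order $V_i$ by these numbers, breaking ties arbitrarily.

Let $(S,x,y)$ be an arrow with $h^*(x)<h^*(y)$. For each $i$ in its support, its image under $r_{i,\phi}$ lies in the same class, so $x_i<y_i$. Hence $x\le y$. ∎

**Proposition 5.8** *With these orderings, every flat face has a greatest element.*

**Proof:** We use induction on the size of the face $S$. We may assume that $|S|\ge2$ and that the class of $S$ is not prime.

Call $x\in S$ a *peak* if it is the greatest element of every face that contains $x$ and is properly contained in $S$. By induction, every maximal element of $S$ is a peak. It suffices to show that there is only one peak.

A linking bijection through $i$ matches the proper subfaces of the two faces, by Lemma 5.2. It also matches their greatest elements, since these are determined by coordinate $i$. Hence it matches peaks. Replacing $S$ by another member of its class, we may assume that some coordinate $j$ is neither injective nor constant on $S$.

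Let $x$ be a peak. By Lemma 5.2, some $r_{j,\phi}(S)$ is a subface of $S$ containing $x$. It is a proper subface, and coordinate $j$ takes all the values in $\Pi_jS$ on it. Hence $x_j=\max\Pi_jS$.

The tuples of $S$ with this $j$th coordinate form another proper subface, and $x$ must be its greatest element. This determines $x$. ∎

## 6 Tractability and uncrossing

We obtain chains by repeatedly removing the greatest element of a face, as in the pulling triangulation of a polytope [8]. Configurations are ordered componentwise.

**Lemma 6.1** *Fix a pattern, and let each $\nu^k$ be a lottery supported on a flat face. Suppose that $w(\nu^k)=w(\nu^l)$ whenever $k\sim_i l$ and $w\in C$ depends only on coordinate $i$. Then there is a random configuration $z$ over $R$, whose outcomes form a chain, such that $\mathbb E\,\phi(z^k)=\phi(\nu^k)$ for all $k$ and all $\phi\in C$.*

**Proof:** Let $S_k$ be the smallest face containing the support of $\nu^k$, and let $t^k$ be its greatest element. We use induction on $\sum_k|S_k|$.

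Suppose that $k\sim_i l$. Applying the hypothesis to a function of coordinate $i$ that defines $\{x:x_i\in\Pi_iS_k\}$ gives $\Pi_iS_l\subseteq\Pi_iS_k$. By symmetry these sets are equal. Hence $t=(t^k)$ is a configuration. If every $S_k$ is a singleton we are done.

Otherwise, represent tuples and lotteries by their values under $\psi_1,\dots,\psi_s$. Since $S_k$ is flat, the vertex set of each face of the polytope $\mathrm{conv}\,S_k$ is a face in our sense. So $\nu^k$ lies in the relative interior of this polytope.

Choose the largest $\lambda<1$ such that $(\nu^k-\lambda t^k)/(1-\lambda)\in\mathrm{conv}\,S_k$ for every $k$. For some $k$ this point lies on the boundary. Lotteries on the $S_k$ representing these points satisfy the hypothesis, with a smaller value of $\sum_k|S_k|$.

The chain given by induction has its $k$th components in $S_k$, as we see by taking $\phi$ to define $S_k$. So it lies below $t$. We add $t$ with probability $\lambda$. ∎

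**Theorem 6.2** *Let $\omega$ be cyclic with rational probabilities, and let $F\subseteq D^n$ be a non-empty invariant relation. There are totally ordered sets $V_i\subseteq\Pi_iF$ such that $R=F\cap\prod_iV_i$ has the following properties.*

1. *Every lottery on $F$ is dominated by a lottery on a chain in $R$.*
2. *For every $m\ge1$ there are operations $f_1\le\dots\le f_N$ from $F^m$ to $R$, each symmetric in its arguments, and probabilities $\lambda_j$, such that for all $\phi\in C(F)$ and $x^1,\dots,x^m\in F$,*
$$\sum_j\lambda_j\,\phi(f_j(x^1,\dots,x^m))\le\frac1m\sum_k\phi(x^k).$$
3. *A single majority operation on $R$ preserves the set of minimizers in $R$ of every $\phi\in C(F)$.*

*The operations act coordinatewise, and may differ between coordinates.*

**Proof:** Take the sets of Proposition 3.5 and the orderings of Lemma 5.7. Part (3) is Proposition 4.3.

Given finitely many lotteries $\mu^k$ on $F$, apply Lemma 3.4 and then an independent copy of $\rho^*$. This gives a random configuration $z$ over $R$ with $\mathbb E\,\psi_j(z^k)\le\psi_j(\mu^k)$ for all $j,k$. Subject to these inequalities, choose its distribution to minimize $\sum_{j,k}\mathbb E\,\psi_j(z^k)$.

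By linear programming duality, every outcome then minimizes $\sum_k\phi_k(z^k)$ over all configurations, where $\phi_k=\sum_j(1+y_{kj})\psi_j$ for some $y_{kj}\ge0$. By Lemma 3.2, the tuple $z^k$ always minimizes $\phi_k+u_k$ for some fixed $u_k\in C$. This is a strictly positive combination of the generators, so the law of $z^k$ is supported on a flat face. By Lemma 6.1, we may replace $z$ by a random configuration whose outcomes form a chain.

Taking a single lottery gives (1). Taking the lotteries $\frac1m(x^1+\dots+x^m)$, indexed by $F^m$, gives (2). ∎

The sets and orderings depend only on $\omega$ and $F$. For an instance, they therefore serve for every non-negative reweighting of its finite costs.

If $a\in\Pi_iF$ is the unique minimizing value of a member of $C(F)$ that depends only on coordinate $i$, then part (1) forces $a\in V_i$. This gives two corollaries.

**Corollary 6.3** *In Theorem 6.2, suppose that $C(F)$ contains every function of a single coordinate. Then $R=F$, and every lottery is dominated by the unique lottery on a chain with the same marginals, which is supported in $F$. In particular, $F$ is closed under $\min$ and $\max$, and every member of $C(F)$ is submodular.*

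**Proof:** Under this hypothesis, domination preserves all marginals. ∎

**Corollary 6.4** *Let $\Gamma$ be a finite language that is not NP-hard. Suppose that each $a\in D$ is the unique minimizer of a finite-valued unary function obtained from an instance by minimizing over the other variables. Then one majority operation on $D$ preserves the feasible assignments and the optimal assignments of every instance. The same conclusion holds for every finite, finite-valued language that is a core in the sense of [20] and is not NP-hard.*

**Proof:** Choose $\omega$ by Theorem 2.2, and apply Theorem 6.2 to $F_3$. The unary functions force $R=F_3$. Applying the majority operation on $R$ to $p_1,p_2,p_3$ gives a member of $F_3$ that is a majority operation on $D$. Being a term operation, it preserves all invariant relations.

For a finite-valued core, add all functions obtained by fixing arguments. The resulting language is still not NP-hard, and it expresses the required unary functions ([11]; see [20, Proposition 3]). ∎

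For these languages, Lemma 2.5 shows that the set of all optimal assignments on $n$ variables is described by its binary projections, and hence by $O(n^2|D|^2)$ bits.

**Definition 6.5** *A language has the **uncrossing property** if, for each feasible instance, there are total orders on $D$, one for each variable, such that the following holds. Every distribution on feasible assignments can be replaced by a distribution on a chain of feasible assignments, without increasing the expected cost of any constraint.*

**Theorem 6.6** *Assume that P ≠ NP, and let $\Gamma$ be a finite language.*

1. *If $\Gamma$ is tractable, then it has the uncrossing property.*
2. *If $\Gamma$ contains the constants, then it is tractable if and only if its feasibility problem is tractable and it has the uncrossing property.*

**Proof:** Part (1), and with it the forward direction of (2), follows from Theorems 2.2 and 6.2.

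For the converse, suppose that feasibility is tractable but $\Gamma$ has no cyclic fractional polymorphism. Let $A_0,A_1$ be given by Theorem 2.3. For an instance with a distinguished variable $v$, let $\alpha_b$ be the least cost of an assignment with $v\in A_b$.

We claim that for some instance $\mathcal I$ the values $\alpha_0$ and $\alpha_1$ are finite and different. Suppose not. Given a 3-CNF formula, add a new literal $\neg v$ to every clause, and replace each clause by its gadget.

All the gadgets can be optimized simultaneously with $v\in A_0$. They can be optimized simultaneously with $v\in A_1$ exactly when the formula is satisfiable. By our supposition, this happens exactly when $\alpha_1<\infty$. That can be decided by $|A_1|$ feasibility tests using the constants, so P = NP. This proves the claim, and by symmetry we may assume that $\alpha_1<\alpha_0$.

Now take variables $x_1,\dots,x_n$. For each $k<l$, add a variable $y_{kl}$, a gadget for $y_{kl}=x_k\oplus x_l$, and a copy of $\mathcal I$ with $v=y_{kl}$. Each $b\in\{0,1\}^n$ gives an assignment in which all the parity gadgets are optimal and the copy at $y_{kl}$ costs $\alpha_{b_k\oplus b_l}$. Choose $b$ uniformly, and suppose that the resulting distribution can be uncrossed.

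On the chain obtained, the parity gadgets are always optimal. Each copy of $\mathcal I$ has expected cost at most $\frac12(\alpha_0+\alpha_1)$. Hence, for all $k<l$, the variables $x_k$ and $x_l$ lie in different sets $A_b$ with probability at least $\frac12$.

Lay the chain out in order along $[0,1]$, giving each assignment an interval whose length is its probability. The indicator of $x_k\in A_1$ is a step function with fewer than $|D|$ jumps. Such functions form a totally bounded subset of $L^1[0,1]$. For large $n$, two of them differ on a set of measure less than $\frac12$, a contradiction. ∎

## 7 Tournament triple multimorphisms

A tournament operation is a conservative binary operation whose value does not depend on the order of its arguments. For three arguments we require this only on two-element sets, where it is the weak near-unanimity condition.

**Definition 7.1** *A **tournament triple** is a list $\langle f,g,h\rangle$ of three conservative ternary weak near-unanimity operations.*

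Until Theorem 7.7, fix a cyclic $\omega$ of arity $q$, with rational probabilities, whose operations are conservative. Every subset of $D$ is then invariant.

Write $a\preceq b$ if $u(a)\le u(b)$ for every unary $u\in\mathrm{Imp}(\omega)$ that is finite at both $a$ and $b$. This relation need not be transitive. For tuples $x$ and $t$, let $x\triangleleft t$ have $i$th coordinate $t_i$ if $t_i\preceq x_i$, and $x_i$ otherwise.

**Lemma 7.2** *If $\phi\in\mathrm{Imp}(\omega)$ and $x,t\in\mathrm{Feas}(\phi)$, then $\phi(x\triangleleft t)\le\phi(x)$.*

**Proof:** Restrict $\phi$ to $\prod_i\{x_i,t_i\}$, and let $I=\{i:t_i\preceq x_i\}$. For each $i\notin I$, add a unary member of $\mathrm{Imp}(\omega)$ that is zero at $x_i$ and is large but finite at $t_i$. All minimizers then agree with $x$ outside $I$.

Take $i\in I$. Minimizing over the other coordinates gives a unary function that is finite at $t_i$, so some minimizer has the value $t_i$ there. Fix that value, which keeps $t$ feasible, and repeat for the rest of $I$. This shows that $x\triangleleft t$ is a minimizer. ∎

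A pair $\{a,b\}$ is **free** if neither $a\preceq b$ nor $b\preceq a$. Every real function on a free pair, extended by $\infty$, belongs to $\mathrm{Imp}(\omega)$. So on inputs from that pair, $\omega$ returns each value with probability equal to its frequency among the inputs. Likewise, every multimorphism of $\mathrm{Imp}(\omega)$ preserves the multiset of such inputs.

For $c\in\{a,b\}^q$, let $\bar c$ be obtained by interchanging $a$ and $b$. A free pair is **locked** if $f(c)\ne f(\bar c)$ for all such $c$ and all $f$ in the support of $\omega$. This division of the free pairs follows the one made in [15].

We construct multimorphisms as follows. If $\phi\in\mathrm{Imp}(\omega)$ and $x^1,\dots,x^m\in\mathrm{Feas}(\phi)$, then the function $t\mapsto\phi(t(x^1,\dots,x^m))$ belongs to $C(F_m)$. Hence $m$ members of $F_m$ form a multimorphism of $\mathrm{Imp}(\omega)$ whenever their uniform lottery dominates the uniform lottery on the projections.

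**Lemma 7.3** *If $P=\{a,b\}$ is free but not locked, then $\mathrm{Imp}(\omega)$ has a binary multimorphism whose two operations are commutative on $P$.*

**Proof:** In $F_2$, put $x=p_1\triangleleft p_2$ and $z=p_2\triangleleft x$. Each coordinate of these tuples holds either equal values or a free pair. Apply Corollary 6.3 to $X=F_2\cap\prod_i\{x_i,z_i\}$, and put $x^-=\min(x,z)$ and $x^+=\max(x,z)$. Together with Lemma 7.2, this shows that $\frac12(x^-+x^+)$ dominates $\frac12(p_1+p_2)$.

Let $\alpha$ and $\beta$ be the coordinates $(a,b)$ and $(b,a)$. If $x^-_\alpha=x^-_\beta$, we are done.

Otherwise, choose $f$ in the support of $\omega$ and $c\in P^q$ with $f(c)=f(\bar c)$. Form a list of copies of $x^-$ and $x^+$ whose $\alpha$-coordinates spell $c$. Its $\beta$-coordinates spell $\bar c$. With equal probabilities, apply $\omega$ to this list or to the list with $x^-$ and $x^+$ interchanged.

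The resulting lottery dominates $\frac12(x^-+x^+)$, and so has the same marginals. It gives positive probability to some $w$ with $w_\alpha=w_\beta$. Set aside a small mass $\lambda>0$ at $w$, and apply Corollary 6.3 to the remainder.

The chain with the remaining marginals has mass $\frac12-\lambda$ at each of $x^-$ and $x^+$. It has mass $\lambda$ at the complement $\bar w$ of $w$ in $\prod_i\{x_i,z_i\}$. Hence $\bar w\in X$, and $\phi(w)+\phi(\bar w)\le\phi(x^-)+\phi(x^+)$ for all $\phi\in C(X)$. The pair $\langle w,\bar w\rangle$ is the required multimorphism. ∎

**Lemma 7.4** *Some ternary term operation is a majority operation on every free pair.*

**Proof:** Project $F_3$ onto those coordinates whose set of entries is a free pair. For this relation $R=F$, by Corollary 6.3. Apply the operation of Theorem 6.2(3) to the images of $p_1,p_2,p_3$, and extend the result to a member of $F_3$. ∎

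**Lemma 7.5** *If $P$ is locked and $Q$ is free, then no invariant subset of $P\times Q$ has exactly three elements.*

**Proof:** Name the values of both pairs so that the missing element is $(1,1)$. Since $Q$ is free, some $f$ in the support has $f(1,0,\dots,0)=1$ on $Q$. Invariance gives $f(c)=0$ for every $c\in P^q$ with $c_1=0$. As $f$ is cyclic, $f(c)=0$ for every non-constant $c$. This is impossible on a locked pair. ∎

**Lemma 7.6** *Let $F$ be invariant, and let $x,z,w\in F$. Let $I$ be a set of coordinates such that, for each $i\in I$, the set $\Pi_iF$ is a locked pair and $x_i\ne z_i$. Then there are $x',z'\in F$ such that $x'$ agrees with $w$ on $I$, and*
$$\phi(x')+\phi(z')\le\phi(x)+\phi(z)\qquad(\phi\in C(F)).$$

**Proof:** We may replace $x,z,w$ by other members of $F$ with the same values on $I$, provided that no sum $\phi(x)+\phi(z)$ increases. Choose them to minimize $\sum_i|B_i|$, where $B_i=\{x_i,z_i,w_i\}$.

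*Stage 1: every pair in every $B_i$ is free.* Suppose that $c\preceq d$ for distinct $c,d\in B_i$. Let $v$ be one of the three tuples with $v_i=c$. Replace each of the three tuples $y$ by $y\triangleleft v$. This is allowed by Lemma 7.2. It removes $d$ from $B_i$ and enlarges no $B_j$, a contradiction.

By Lemma 7.4, a majority operation therefore preserves $Y=F\cap\prod_iB_i$.

Take $\alpha\in I$ and any coordinate $\delta$. If some value at $\delta$ occurs in $Y$ with both values at $\alpha$, then all values at $\delta$ do, by Lemma 7.5. So either these two coordinates take all combinations of their values, or $\delta$ *determines* $\alpha$.

*Stage 2: $w_\delta\in\{x_\delta,z_\delta\}$ for every $\delta$.* Suppose that this fails at $\delta$, and consider the coordinates in $I$ that $\delta$ determines. If $w$ agreed with $x$ on one of them and with $z$ on another, then the projection of $Y$ onto these two would have exactly three elements. Lemma 7.5 excludes this.

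So one of $x,z$ agrees with $w$ on all these coordinates. Its value at $\delta$ is compatible with each $w_\alpha$, for $\alpha\in I$. By Lemma 2.5, some member of $Y$ has this value at $\delta$ and agrees with $w$ on $I$. Using it in place of $w$ contradicts minimality.

*Stage 3: exchanging values.* Corollary 6.3 now applies to $Y$. Fix $\alpha\in I$, and let its *block* consist of the coordinates that determine it. Each of them is in bijection with $\alpha$, so distinct blocks are disjoint.

Let $\sigma$ interchange the two values at every coordinate of the block. It maps $Y$ to itself, by Lemma 2.5 and the last paragraph of Stage 1. Since the pair at $\alpha$ is locked, $\sigma$ commutes with every operation in the support of $\omega$. Hence, for $\phi\in C(Y)$, both $\phi$ and $\phi\circ\sigma$ belong to $C(Y)$, and both are submodular.

Let $Y_0$ be the sublattice on which $\alpha$ has its smaller value. For $v\in Y_0$, the tuple $\min(v,\sigma v)$ lies in $Y_0$ and so equals $v$. Thus, for $v\le v'$ in $Y_0$, the tuples $\sigma v$ and $v'$ have minimum $v$ and maximum $\sigma v'$. The submodularity inequalities for $\phi$ and $\phi\circ\sigma$ together give
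$$\phi(\sigma v)-\phi(v)=\phi(\sigma v')-\phi(v').$$
Since $Y_0$ has a least element, this difference is constant on $Y_0$.

Exactly one of $x,z$ lies in $Y_0$, so $\phi(\sigma x)+\phi(\sigma z)=\phi(x)+\phi(z)$. Making this exchange on each block where $x$ differs from $w$ proves the lemma. ∎

**Theorem 7.7** *Every language with a tournament triple multimorphism is tractable. Every language that contains all crisp unary cost functions, and has no tournament triple multimorphism, is NP-hard.*

**Proof:** Adding the constants preserves a tournament triple multimorphism. So the first statement follows from Theorems 2.3(1) and 2.2.

For the second statement we may assume that $\Gamma$ is finite, because there are only finitely many tournament triples on $D$. Suppose that $\Gamma$ is not NP-hard, and choose $\omega$ by Theorem 2.2. The crisp unary functions force its operations to be conservative.

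Regard a ternary multimorphism of $\mathrm{Imp}(\omega)$ as a map $D^3\to D^3$. These maps are closed under composition. Call such a map *symmetric on $P$* if, on $P^3$, its output depends only on the multiset of inputs.

If $P$ is free but not locked, apply the multimorphism of Lemma 7.3 to positions $(1,2)$, then $(2,3)$, then $(1,2)$. This sorts the triples from $P$, so it is symmetric on $P$.

For the locked pairs, work in $F_3$, and let $w$ be the operation of Lemma 7.4. Consider the coordinates whose set of entries is a locked pair. Apply Lemma 7.6 to $p_1$ and $p_3$, taking for $I$ those of these coordinates at which they differ. This gives $x'$ and $z'$. Apply it in the same way to $p_2$ and $z'$, to obtain $y'$ and $z''$.

Both steps preserve multisets at all the coordinates considered. So $x'$ and $y'$ return the majority value there, and $z''$ returns the minority value. Thus $\langle x',y',z''\rangle$ is a multimorphism that is symmetric on every locked pair.

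Compose all these maps. Each preserves multisets on every free pair, so the composite $\langle f_1,f_2,f_3\rangle$ is symmetric on every free pair.

It remains to deal with the pairs that are not free. By Post's classification [18], an idempotent cyclic operation on a two-element set generates $\min$, $\max$, majority or minority. So each pair has a ternary term operation that is cyclic on it. The operation
$$t_2\big(t_1(x,y,z),\,t_1(y,z,x),\,t_1(z,x,y)\big)$$
is cyclic on every pair on which either $t_1$ or $t_2$ is cyclic (compare [2]). Hence a single ternary term operation $t$ is cyclic, and so symmetric, on all pairs. Define
$$f_k'=\big(((f_k\triangleleft p_1)\triangleleft p_2)\triangleleft p_3\big)\triangleleft t\qquad(k=1,2,3).$$
By Lemma 7.2, these operations form a multimorphism. Consider a non-constant input from $\{a,b\}$.

- If the pair is free, then $f_k'$ agrees with $f_k$.
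- If $a\preceq b$ and $b\preceq a$, then $f_k'$ agrees with $t$.
- If only $a\preceq b$ holds, then $f'_k$ returns $a$.

In each case the order of the inputs is irrelevant, so $\langle f'_1,f'_2,f'_3\rangle$ is a tournament triple. ∎

## 8 Examples

**Example 8.1** Let $F$ be the solution set of a satisfiable Horn formula, and let $\omega$ be concentrated on $\min$. Then $C(F)$ consists of the monotone functions, and $R$ consists of the least solution.

For a consistent system of linear equations modulo 2, with $\omega$ concentrated on $x\oplus y\oplus z$, the cone contains only constants, and $R$ is any one solution. In both cases $F$ need not be closed under a majority operation. So the reduction of the domains in Theorem 6.2(3) is necessary. □

**Example 8.2** Take the constraint $y\equiv x+1\pmod 3$, together with all unary cost functions, as in [6, Example 9.1]. The uniform lottery on the three feasible pairs is dominated only by itself, so these pairs must form a chain. This is impossible if $x$ and $y$ use the same order. Hence the orderings must be allowed to depend on the variable. □

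**Example 8.3** On $\{0,1\}$, write $\mathrm{mj}$ and $\mathrm{mn}$ for majority and minority. The following tournament triples cover the Boolean classes of [7] that contain the constants, up to interchanging 0 and 1.

| Tournament triple | Class |
|---|---|
| $\langle\min,\mathrm{mj},\max\rangle$ | submodular functions |
| $\langle\min,\min,\min\rangle$ | Horn clauses with monotone costs |
| $\langle\mathrm{mj},\mathrm{mj},\mathrm{mj}\rangle$ | 2-SAT |
| $\langle\mathrm{mn},\mathrm{mn},\mathrm{mn}\rangle$ | linear equations |
| $\langle\mathrm{mj},\mathrm{mj},\mathrm{mn}\rangle$ | equalities and disequalities with unary costs |

On a larger domain, a tournament triple may combine all these behaviours on different pairs. □

## 9 Conclusion

We have shown that reducing and ordering the domains describes every finite-domain language on the tractable side of the dichotomy. Once dominated values are removed, feasibility and optimality are determined by binary relations, and costs can be uncrossed along chains. When all crisp unary constraints are present, a single ternary multimorphism accounts for tractability.

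Our construction of the orderings works with the whole feasible set, which may be exponentially large. For symmetric tournament pairs the orderings can be found in polynomial time [6], and we do not know whether this is possible for every fixed tractable language. It would also be interesting to know whether the structure obtained here can replace the linear programming step of [13] by a combinatorial algorithm.
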